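# The Optimal Competitive Ratio for $\ell_p$ Norms of Flow Time on One Machine with Speed $1+\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ norm of flow time rewards quick average response and penalizes starvation. We minimize it online on one preemptive machine, where a job's size is revealed at its release. For a machine of speed $1+\varepsilon$, the best known competitive ratio has been the $O(1/\varepsilon)$ bound of Bansal and Pruhs for Shortest Remaining Processing Time (SRPT).

For every fixed $1<p<\infty$, we prove that the optimal ratio as $\varepsilon\to0$ is $\Theta(\varepsilon^{-(1-1/p)}/\log(1/\varepsilon))$. The algorithm is deterministic, and the lower bound allows randomization. We also show that the ratio of SRPT is $\Theta(\varepsilon^{-(1-1/p)})$, so the best starvation mitigation improves on SRPT by exactly a logarithmic factor. At unit speed, with sizes in a known range $[1,P]$, the optimal ratio is $P^{1/(2p)}$ up to a factor $O(\sqrt{\log P})$.

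## 1 Introduction

A job $J_j$ that is released at time $r_j$ and completed by a schedule $\mathcal S$ at time $c_j(\mathcal S)$ has flow time
$$f_j(\mathcal S)=c_j(\mathcal S)-r_j .$$
SRPT is optimal for the sum of the flow times, and First-Come-First-Served (FCFS) is optimal for their maximum. The norms $(\sum_j f_j^p)^{1/p}$ with $1<p<\infty$ lie between these objectives, and no online algorithm is $O(1)$-competitive for them [2]. They are therefore usually studied by giving the algorithm speed $1+\varepsilon$ and comparing it with an optimal unit-speed schedule. Even then, SRPT starves jobs, and the obvious remedy can be costly.

**Example 1.** Let $K=\lceil1/\varepsilon\rceil\ge2$. Release a job $J_0$ of size 2 at time 0, and a unit job at each of the times $0,1,\dots,K-1$. At speed $1+\varepsilon$, SRPT gives $J_0$ only $\varepsilon$ work per time unit, so every unit job overtakes it and $f_0\ge K/2$. Under unit-speed FCFS all flow times are at most 3. Hence the ratio of SRPT is $\Omega(\varepsilon^{-(1-1/p)})$.

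**Example 2.** Replace the unit jobs by jobs of a tiny size $x$, released every $x$ time units. Running only $J_0$ for half a time unit during this stream delays $\Omega(1/x)$ jobs by $\Omega(1)$ each. Leaving $J_0$ to the end gives $\sum_jf_j^p=O(K^p)$, however small $x$ is.

Kuo [10] asked whether mitigating starvation provably improves SRPT. He showed that it does for the $\ell_2$ norm at unit speed: given a constant-factor estimate of the number $n$ of jobs, his algorithm is $O(n^{1/3})$-competitive, while the ratio of SRPT is $\Theta(n^{1/2})$. We determine how large the improvement can be at speed $1+\varepsilon$.

The examples show the difficulty. A backlog must be carried by some unfinished jobs. Passing it to newer jobs keeps waiting times short, but passing it to smaller jobs makes more jobs wait. Our algorithm groups jobs into blocks of $L$ consecutive size classes and uses FCFS inside each block. A backlog can then get stuck at a block boundary, so we average over all $L$ placements of the boundaries. In the most expensive size classes, this reduces the stuck work by a factor of about $L$. The extra speed is spent on starving jobs, smallest class first. Both their number and their waiting time fall by a factor $L$, and we can afford $L=\Theta(\log(1/\varepsilon))$.

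### 1.1 Our Results

All results concern one machine, with preemption and processor sharing allowed and with sizes revealed at release. The exponent $1<p<\infty$ is fixed, and hidden constants depend only on $p$. In Theorems 1–3, $0<\varepsilon\le1/2$.

**Theorem 1.** *There is a deterministic online algorithm of speed $1+\varepsilon$ whose competitive ratio for the $\ell_p$ norm of flow time is*
$$O\!\left(\frac{\varepsilon^{-(1-1/p)}}{\log(1/\varepsilon)}\right).$$
*It uses $p$ and $\varepsilon$, but needs no information about the number of jobs or the range of their sizes.*

**Theorem 2.** *Every randomized online algorithm of speed $1+\varepsilon$ has competitive ratio $\Omega(\varepsilon^{-(1-1/p)}/\log(1/\varepsilon))$ for the expected $\ell_p$ norm of flow time, against an oblivious adversary.*

**Theorem 3.** *At speed $1+\varepsilon$, the competitive ratio of SRPT for the $\ell_p$ norm of flow time is $\Theta(\varepsilon^{-(1-1/p)})$.*

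For the $\ell_2$ norm, the optimal ratio is thus $\Theta(1/(\sqrt\varepsilon\log(1/\varepsilon)))$, and that of SRPT is $\Theta(1/\sqrt\varepsilon)$.

Our tools also give nearly matching bounds at unit speed when sizes lie in $[1,P]$. In that setting, lengthening the stream in Example 1 shows that the ratio of SRPT is unbounded. Example 2 with $K=2$ shows that the ratio of FCFS is $\Omega(P^{1/p})$.

**Theorem 4.** *Suppose the speed is 1 and all sizes lie in a known range $[1,P]$, where $P\ge2$. Some deterministic algorithm is $O(P^{1/(2p)})$-competitive for the $\ell_p$ norm of flow time. Every randomized algorithm has ratio $\Omega(P^{1/(2p)}/\sqrt{\log P})$.*

### 1.2 Related Work

Speed augmentation is due to Kalyanasundaram and Pruhs [9]. Bansal and Pruhs [2] showed that SRPT and Shortest Job First are $O(1/\varepsilon)$-competitive for $\ell_p$ norms at speed $1+\varepsilon$. We know of no better earlier bound for any algorithm. Later work treated symmetric norms [6], identical machines [4,5], and Round Robin [8]. For total flow time with unknown sizes, the optimal deterministic ratio at unit speed was found recently [3]. Offline, our problem is strongly NP-hard for integers $p\ge2$ [12] and has constant-factor approximations; see [1].

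Several ingredients come from earlier work. From Kuo [10] we take the division of a job's life into a normal period and a starving period, and a threshold that compares age with remaining work. Comparing volumes by size class is standard [11], and averaging over block boundaries is a form of the shifting technique [7]. Our lower bound develops the unit-speed construction of [2], in which a long job is followed by streams of short jobs.

## 2 Definitions and the Algorithm

Job $J_j$ has a real release time $r_j\ge0$ and a real size $x_j>0$. Jobs are indexed in order of release, and *oldest* refers to this order. A job is **active** from its release up to, but excluding, its completion time. Its **age** at time $t$ is $t-r_j$. Its **class** is the integer $i$ with $2^i\le x_j<2^{i+1}$. Logarithms are to base 2.

A schedule of speed $s$ gives the active jobs rates that sum to at most $s$. It is **work-conserving** if it uses its full speed whenever a job is active. The **volume** of a set of jobs at time $t$ is the total remaining size of its active members.

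Let $F(\mathcal S)=\sum_jf_j(\mathcal S)^p$. Let $\mathcal{OPT}$ be an optimal unit-speed schedule, and put $d_j=f_j(\mathcal{OPT})$. Since $x_j\le d_j$, we have $\sum_jx_j^p\le F(\mathcal{OPT})$.

**Fact 1.** *Let $\mathcal S$ be a work-conserving unit-speed schedule. Its total volume never exceeds that of $\mathcal{OPT}$. If it has worked only on jobs of a set $Q$ before time $t$, then the volume of $Q$ at time $t$ is no larger under $\mathcal S$ than under $\mathcal{OPT}$.*

The first statement is standard. The second follows by subtracting the jobs outside $Q$, which still have their full sizes under $\mathcal S$.

### 2.1 The Algorithm

The algorithm $SPREAD(L)$ has an integer parameter $L\ge1$. Put
$$\Lambda=2^L,\qquad\theta=\Lambda^{3p/(p-1)}.$$
Note that $\theta\ge\Lambda^3$ and $\theta^{p-1}\ge\Lambda^3$.

**The block schedules.** For each $\sigma\in\{0,\dots,L-1\}$, the algorithm simulates a work-conserving unit-speed schedule $\mathcal S_\sigma$. For every integer $b\equiv\sigma\pmod L$, **block** $b$ consists of the classes $b,\dots,b+L-1$. A job of block $b$ is **due** if it is active and its age is at least $\Lambda^22^b$. The schedule follows two rules.

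1. If some job is due, run the oldest active job of the lowest block that contains a due job.
2. Otherwise, run the oldest active job.

A job selected by Rule 1 is itself due.

**The guide.** The algorithm also simulates a unit-speed schedule $\mathcal G$. When $k$ of the block schedules are running jobs of class $i$, $\mathcal G$ runs its own oldest active job of class $i$ at rate $k/L$.

The work that $\mathcal G$ has done on a class is the average of the work done by the block schedules. It therefore never exceeds the work released, and $\mathcal G$ is well defined. Under $\mathcal G$, each class has at most one partly processed job. Let $B_i(t)$ be the volume of class $i$ under $\mathcal G$.

**Starving jobs.** Every job starts as **normal**. A job $J_j$ of class $i$ becomes **starving** at the first time $t$ at which it is active under $\mathcal G$ and
$$t-r_j\ge\theta B_i(t).\tag{1}$$
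From then on it remains starving.

**The real schedule.** The schedule $\mathcal A$ of $SPREAD(L)$ has speed $1+\varepsilon$.

1. Every job active under $\mathcal A$ receives the rate that it receives under $\mathcal G$.
2. All remaining capacity goes to a starving job that is active under $\mathcal A$: the oldest one in the lowest class containing such a job. If there is none, this capacity is unused.

No job finishes later under $\mathcal A$ than under $\mathcal G$, and the two schedules treat normal jobs identically. All rates are piecewise constant and can be computed online.

## 3 Choosing $L$: Proof of Theorem 1

Let $t_j$ be the time at which $J_j$ becomes starving, or its completion time if it never does. Define
$$norm_j=t_j-r_j,\qquad starv_j=c_j(\mathcal A)-t_j .$$
Then $F(\mathcal A)=O(\sum_jnorm_j^p+\sum_jstarv_j^p)$. Sections 4 and 5 prove the following bounds.

**Theorem 5.** *For every $L\ge1$, $\ \sum_jnorm_j^p=O(\theta^p)F(\mathcal{OPT})$.*

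**Theorem 6.** *For every $L\ge1$ and $0<\varepsilon\le1/2$,*
$$\sum_jstarv_j^p=O\!\left(1+\frac{\varepsilon^{1-p}}{L^p}+\frac{\varepsilon^{1-p}\log(1/\varepsilon)}{\Lambda^{(p-1)/p}}\right)F(\mathcal{OPT}).$$

Take $L=\lceil\alpha\log(1/\varepsilon)\rceil$ with $\alpha=(p-1)^2/(6p^2)$. Then $\Lambda=\Theta(\varepsilon^{-\alpha})$ and $\theta^p=\Theta(\varepsilon^{-(p-1)/2})$. Every coefficient in the two theorems is $O(\varepsilon^{1-p}/\log^p(1/\varepsilon))$. Taking $p$th roots proves Theorem 1. ∎

## 4 Proof of Theorem 5

### 4.1 Distributing $F(\mathcal{OPT})$ over Time

Define
$$\Phi(t)=\sum_{J_j\text{ active under }\mathcal{OPT}\text{ at }t}d_j^{\,p-1},\qquad D(t)=\Phi(t)^{1/(p-1)}.$$
Then $\int\Phi(t)\,dt=F(\mathcal{OPT})$. We usually fix $t$ and omit it from the notation. If $\Phi=0$, Fact 1 shows that none of our schedules has an active job, so we assume $\Phi>0$.

For a sequence $u=(u_i)_{i\in\mathbb Z}$, define the norm
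$$\langle u\rangle=\Big(\sum_i|u_i|^p/2^i\Big)^{1/p}.$$
It has three properties.

- **N1:** For every integer $k$, the sequence $(u_{i-k})_i$ has norm $2^{-k/p}\langle u\rangle$.
- **N2:** The sequence of prefix sums $(\sum_{h\le i}u_h)_i$ has norm $O(\langle u\rangle)$.
- **N3:** For $M,K>0$, $\ \langle(\min\{M,K2^i\})_i\rangle^p=O(KM^{p-1})$.

N1 is a change of index. N2 follows from N1 and the triangle inequality. For N3, split the sum at $2^i=M/K$ into two geometric series.

Let $V_i$ be the volume under $\mathcal{OPT}$ of all classes below $i$.

**Lemma 1.**

*(a) Every job active under $\mathcal{OPT}$ has size at most $D$ and age less than $D$. The total volume of these jobs is at most $D$.*

*(b) $\langle V\rangle^p=O(\Phi)$. In particular, for every $x>0$, the jobs of size less than $x$ have volume $O((x\Phi)^{1/p})$ under $\mathcal{OPT}$.*

*Proof.* Every active job has $d_j\le D$, so all of them finish by time $t+D$. This gives (a).

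List the active jobs of class $i$ in the order in which $\mathcal{OPT}$ completes them. Let $w_l$ be the volume of the first $l$, and let $v_i$ be the volume of all of them. The $l$th job has flow time at least $w_l$, and
$$v_i^p=\sum_l(w_l^p-w_{l-1}^p)\le p\,2^{i+1}\sum_lw_l^{p-1}.$$
Hence $\langle v\rangle^p\le2p\Phi$, and N2 gives $\langle V\rangle^p=O(\Phi)$. For the last claim, use $V_i^p\le2^i\langle V\rangle^p$ with $i=\lceil\log x\rceil$. ∎

### 4.2 Old Work in the Guide

Define
$$U_i=\frac1L\sum_{k=0}^{L-1}V_{i-k}.$$
By N1, the norms of the $L$ summands decrease geometrically. Therefore
$$\langle U\rangle^p=O(\Phi/L^p).\tag{2}$$
This estimate is the source of the logarithmic gain.

For $a\ge0$, let $g_i(a)$ be the volume under $\mathcal G$ of the jobs of class $i$ and age at least $a$. Let $H_i(a)$ be the volume under $\mathcal{OPT}$ of the jobs of class below $i+L$ and age at least $a$. The next lemma is proved in Section 6.

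**Lemma 2.** *The guide satisfies the following bounds.*

- **P1:** $g_i(a)\le U_i+H_i(a)+\Lambda^22^i$ *for all $i$ and all $a\ge0$.*
- **P2:** $g_i(a)\le U_i$ *for all $i$ and all $a\ge D$.*
- **P3:** $\sum_ig_i(D)=O(D\Lambda^{-1/p})$.

### 4.3 The Cost of the Normal Periods

Fact 1 and Lemma 1(a), applied to the block schedules, give $B_i\le D$. Together with P1 for $a=0$, this yields
$$B_i\le\min\{D,\Lambda^22^i\}+2V_{i+L}.$$
By N1, N3 and Lemma 1(b), $\langle B\rangle^p=O(\Lambda^2\Phi)$.

Write $norm_j^p=p\int_{r_j}^{t_j}(t-r_j)^{p-1}dt$, and let $i$ be the class of $J_j$. Throughout this integral, $t-r_j<\theta B_i(t)$. At times when $B_i(t)<2^i$, the age of $J_j$ is less than $\theta x_j$. Such times contribute at most $\theta^px_j^p$.

A class with $B_i\ge2^i$ has at most $B_i/2^i+1\le2B_i/2^i$ active jobs under $\mathcal G$. At any one time, the integrands from all such classes sum to at most
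$$\sum_i\frac{2B_i}{2^i}(\theta B_i)^{p-1}=2\theta^{p-1}\langle B\rangle^p=O(\theta^p\Phi).$$
Integrating over time proves Theorem 5. ∎

## 5 Proof of Theorem 6

Let $y_i$ be the volume under $\mathcal G$ of the starving jobs of class $i$. Put $Y_i=\sum_{h\le i}y_h$ and $Y_\infty=\sum_hy_h$. We first bound the length of a starving period by these volumes, and then bound the volumes.

### 5.1 The Length of a Starving Period

**Lemma 3.** *If a starving job $J_j$ of class $i$ is active under $\mathcal A$ at time $t$, then $t-t_j\le Y_i(t)/\varepsilon$.*

*Proof.* The *lead* of a job is its remaining size under $\mathcal G$ minus its remaining size under $\mathcal A$. Let $Z$ be the total lead of the jobs of class at most $i$. It is continuous in time. Leads are nonnegative, and only starving jobs have positive lead, so $0\le Z\le Y_i$.

Consider a moment in $[t_j,t)$. Let $\rho$ be the total rate that $\mathcal G$ gives to jobs already completed by $\mathcal A$. These jobs reduce $Z$ at rate at most $\rho$. The capacity left for Step 2 of $\mathcal A$ is at least $\varepsilon+\rho$. Because $J_j$ is available, all of it goes to a job of class at most $i$. Thus $Z$ grows at rate at least $\varepsilon$, and $\varepsilon(t-t_j)\le Z(t)\le Y_i(t)$. ∎

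### 5.2 The Volume of the Starving Jobs

**Lemma 4.** *At every time, $\langle y\rangle^p=O(\Phi/L^p)$ and $Y_\infty=O(D\Lambda^{-1/p})$.*

*Proof.* Suppose $y_i>0$, and let $J_j$ be the youngest job counted in $y_i$. Every job counted in $y_i$ was active under $\mathcal G$ at time $t_j$. By (1),
$$\theta y_i\le\theta B_i(t_j)\le t_j-r_j\le t-r_j .$$
All these jobs therefore have age at least $\theta y_i$, which gives
$$y_i\le g_i(\theta y_i).\tag{3}$$
Apply P2 if $\theta y_i\ge D$, and P1 otherwise. Each class then satisfies at least one of the following:

1. $y_i\le3U_i$;
2. $y_i\le\min\{D/\theta,\,3\Lambda^22^i\}$;
3. $y_i\le3H_i(\theta y_i)$.

By (2), classes of the first kind contribute $O(\Phi/L^p)$ to $\langle y\rangle^p$. By N3, those of the second kind contribute $O(\Lambda^2\Phi/\theta^{p-1})$.

Every job counted in $H_i(\theta y_i)$ has $d_j\ge\theta y_i$. So a class of the third kind satisfies
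$$y_i^p\le3H_i(\theta y_i)\,y_i^{p-1}\le3\sum_jx_j(d_j/\theta)^{p-1},$$
where the sum is over the jobs active under $\mathcal{OPT}$ whose class is below $i+L$. For a job $J_j$ of class $c$, we have $\sum_{i>c-L}x_j/2^i\le2\Lambda$. Classes of the third kind thus contribute at most $6\Lambda\Phi/\theta^{p-1}$. The first claim follows because $\Lambda^2/\theta^{p-1}\le2^{-L}=O(L^{-p})$.

For the second claim, consider first the classes with $\theta y_i\ge D$ or $2^i>D$. Each has $y_i\le g_i(D)$. If $\theta y_i\ge D$, this follows from (3). If $2^i>D$, Lemma 1(a) shows that $\mathcal{OPT}$ has completed every released job of the class, so all of them have age greater than $D$. By P3, these classes contribute $O(D\Lambda^{-1/p})$ to $Y_\infty$.

Every other class has $2^i\le D$ and satisfies both
$$y_i\le D/\theta\qquad\text{and}\qquad y_i\le2^{i/p}\langle y\rangle=O\big(D(2^i/D)^{1/p}\big).$$
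Take the geometric mean of the two bounds and sum over $2^i\le D$. The result is $O(D/\sqrt\theta)=O(D\Lambda^{-1/p})$. ∎

### 5.3 The Cost of the Starving Periods

Write $starv_j^p=p\int_{t_j}^{c_j(\mathcal A)}(t-t_j)^{p-1}dt$. The parts of these integrals with $t-t_j<x_j$ sum to at most $\sum_jx_j^p\le F(\mathcal{OPT})$.

Fix $t$ and consider the remaining integrands. By Lemma 3, a job of class $i$ contributes at most $(Y_i/\varepsilon)^{p-1}$, and it contributes only if $2^i\le Y_\infty/\varepsilon$. At most $y_i/2^i+1$ jobs of class $i$ contribute.

By N2 and Lemma 4, the classes with $Y_i\ge2^i$ contribute at most
$$2\varepsilon^{1-p}\sum_iY_i^p/2^i=O(\varepsilon^{1-p}\Phi/L^p).$$
A class with $Y_i<2^i$ has at most one contributing job. These classes contribute at most
$$\varepsilon^{1-p}\sum_{i:\,2^i\le Y_\infty/\varepsilon}\min\{2^i,Y_\infty\}^{p-1}=O\big(\varepsilon^{1-p}\,Y_\infty^{p-1}\log(1/\varepsilon)\big).$$
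Lemma 4 gives $Y_\infty^{p-1}=O(\Phi\Lambda^{-(p-1)/p})$. Integrating over time proves Theorem 6. ∎

## 6 Proof of Lemma 2

Fix $t$ and $a\ge0$. Call a job **old** if it is released by time $t-a$, and **young** otherwise. We analyze one block schedule and then average.

### 6.1 One Block Schedule

**Lemma 5.** *Let $b$ be a block of $\mathcal S_\sigma$. Let $w$ and $w^*$ be the volumes of its old jobs at time $t$ under $\mathcal S_\sigma$ and $\mathcal{OPT}$, respectively.*

*(a) $w\le V_b+w^*+\Lambda^22^b$.*

*(b) If $a\ge D$, then $w\le V_b$.*

*(c) If $a=D$, then all old jobs together have volume $O(D\Lambda^{-1/p})$ under $\mathcal S_\sigma$.*

*Proof.* (a) Let $Q$ consist of the old jobs of block $b$ and all jobs of lower blocks. Put $\delta=\Lambda^22^b$. Whenever a job of $Q$ is due, $\mathcal S_\sigma$ runs a job of $Q$.

Let $[u,t)$ be the maximal, possibly empty, interval ending at $t$ in which $\mathcal S_\sigma$ continuously works on $Q$. No job of $Q$ is due just before $u$. Hence every job of $Q$ that is unfinished at $u$ is released at or after $u-\delta$.

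Let $X$ be the total size of the jobs of $Q$ released in $[u-\delta,t]$. At time $t$, the volume of $Q$ is at most $X-(t-u)$ under $\mathcal S_\sigma$. Under $\mathcal{OPT}$ it equals $V_b+w^*$ and is at least $X-(t-u+\delta)$. This proves (a).

(b) We may assume that an old job $J$ of block $b$ is active at $t$ under $\mathcal S_\sigma$. It is then active throughout $[t-a,t]$, so Rule 2 selects no young job before $t$. If a young job of block $b$ or higher is due, then $J$ is due as well and has precedence under Rule 1.

Thus $\mathcal S_\sigma$ has worked only on old jobs and on jobs of classes below $b$. By Lemma 1(a), no old job is active under $\mathcal{OPT}$. Fact 1 gives $w\le V_b$.

(c) We may again assume that some old job is active at $t$. Then a young job can have been run only when it was due. Its block $b'$ must satisfy $\Lambda^22^{b'}<D$, so its size is less than $\Lambda2^{b'}<D/\Lambda$.

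By Fact 1 and Lemma 1(a), the volume of the old jobs under $\mathcal S_\sigma$ is at most the volume under $\mathcal{OPT}$ of the jobs smaller than $D/\Lambda$. By Lemma 1(b), this is $O((D\Phi/\Lambda)^{1/p})=O(D\Lambda^{-1/p})$. ∎

### 6.2 Averaging over the Boundaries

Let $X$ be the total size of the old jobs of class $i$. Let $e_\sigma$ be the work done on class $i$ by $\mathcal S_\sigma$ before $t$. The guide and all block schedules serve a class in FCFS order. By convexity of $z_+=\max\{z,0\}$,
$$g_i(a)=\Big(X-\frac1L\sum_\sigma e_\sigma\Big)_+\le\frac1L\sum_\sigma(X-e_\sigma)_+ .$$
The right side is the average volume of these jobs under the block schedules. As $\sigma$ varies, the block containing class $i$ takes each of the values $i,i-1,\dots,i-L+1$ once. Parts (a), (b) and (c) of Lemma 5 now give P1, P2 and P3, respectively. ∎

## 7 The Lower Bounds: Proof of Theorem 2

**Lemma 6.** *Let $L,h\ge1$ be integers and let $0\le\varepsilon\le1/(4Lh)$. On instances with sizes in $[2^{-L},1]$, every randomized online algorithm of speed $1+\varepsilon$ has ratio $\Omega(\mu^{1/p})$, where*
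$$\mu=\min\left\{\frac{h^{p-1}}L,\ \frac{2^L}{(Lh)^{p-1}}\right\}.$$

*Proof.* **The instances.** Put $T=Lh$. Release one job of size 1 at time 0; it forms level 0. For $i=1,\dots,L$, release a job of size $2^{-i}$ every $2^{-i}$ time units during $[(i-1)h,ih)$; these form level $i$. Instance $I_i$ stops after level $i$. Instance $I_*$ contains all levels and continues level $L$ throughout $[T,2T)$.

Instance $I_i$ has at most $2^{i+1}h$ jobs, and unit-speed FCFS gives each a flow time of at most 2. On $I_*$, we can run every stream job at its release and the first job last. Thus $F(\mathcal{OPT})$ is at most
$$u_i=2^{p+i+1}h\ \text{ on }I_i,\qquad u_*=2(3T)^p\ \text{ on }I_*.$$
All these schedules end by time $3T$.

**A deterministic algorithm.** Run the algorithm on $I_*$, and let $z_i$ be its volume of level $i-1$ at time $ih$. It behaves identically on $I_i$ before that time. At least $2^{i-1}z_i$ jobs of $I_i$ then have flow time at least $h$. So its cost $F$ on $I_i$ is at least
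$$X_i:=2^{i-1}z_ih^p=2^{-p-2}z_ih^{p-1}u_i .$$

On $I_*$, its total volume at any $t\in[T,2T)$ is at least $1+t-(1+\varepsilon)t\ge1/2$. Suppose $\sum_iz_i\le1/4$. Then level $L$ has volume at least $1/4$ at every such $t$. As the speed is at most 2, at least $2^L/8$ of the jobs active at $t$ are still active at $t+1/16$. Since $f_j^p=p\int_{r_j}^{c_j}(c_j-t)^{p-1}dt$, the cost on $I_*$ is at least
$$X_*:=2^{L-3}16^{1-p}T=\Omega(2^L/T^{p-1})\,u_* .$$
If $\sum_iz_i>1/4$, set $X_*=0$.

Choose $I_i$ with probability proportional to $1/u_i$, and $I_*$ with probability proportional to $L/u_*$. Let $X$ and $u$ be the values for the chosen instance. In both cases,
$$\frac{\mathbb EX}{\mathbb Eu}=\frac1{2L}\Big(\sum_{i=1}^L\frac{X_i}{u_i}+L\frac{X_*}{u_*}\Big)=\Omega(\mu).$$

**The expected norm.** Present $M$ independent samples, starting $3T$ time units apart, to a deterministic algorithm. The argument above applies to each sample conditionally on the earlier ones. Its value $X$ is determined by that sample and its predecessors, is bounded independently of $M$, and has conditional mean $\Omega(\mu)\mathbb Eu$.

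The deviations from the conditional means are bounded and uncorrelated. For large $M$, Chebyshev's inequality therefore gives total cost $\Omega(\mu M\,\mathbb Eu)$ with probability at least $1/2$. The algorithm's expected norm is thus $\Omega((\mu M\,\mathbb Eu)^{1/p})$. By Jensen's inequality, the expected optimal norm is at most $(M\,\mathbb Eu)^{1/p}$. Averaging over the random choices of a randomized algorithm completes the proof. ∎

For Theorem 2, take $L=\lceil2p\log(1/\varepsilon)\rceil$ and $h=\lfloor1/(4\varepsilon L)\rfloor$. If $h\ge1$, then $2^L/(Lh)^{p-1}\ge h^{p-1}$, so $\mu=\Omega(\varepsilon^{1-p}/L^p)$, as required. If $h=0$, then $\varepsilon$ is bounded below by a constant depending on $p$. In that case a single job gives the sufficient bound $1/(1+\varepsilon)$. ∎

For the lower bound of Theorem 4, take
$$\varepsilon=0,\qquad L=\lfloor\log P\rfloor,\qquad h=\big\lceil(2^LL^{2-p})^{1/(2p-2)}\big\rceil,$$
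and scale all sizes and times by $2^L$. Both terms in $\mu$ are $\Theta(\sqrt P/L^{p/2})$. The upper bound is proved in Appendix B.

## 8 Concluding Remark

On one machine of speed $1+\varepsilon$, and for every fixed $1<p<\infty$, mitigating starvation improves the competitive ratio of SRPT by a factor $\Theta(\log(1/\varepsilon))$, and no online algorithm gains more. At unit speed, the factor $\sqrt{\log P}$ between the bounds of Theorem 4 remains open.

## A Discussion on SRPT: Proof of Theorem 3

Example 1 gives the lower bound. For the upper bound we use Schrage's theorem [13]: at every time, SRPT has no more active jobs than any other schedule of the same speed.

Fix $t$ and $a>0$. Let $Q$ be the set of jobs that are active under $\mathcal{OPT}$ at $t$ and have $d_j>\varepsilon a$. Every other job released by $t$ is completed by $\mathcal{OPT}$ by time $t+\varepsilon a$.

Consider a work-conserving schedule of speed $1+\varepsilon$ that gives priority to jobs outside $Q$. Let $[u,t)$ be the maximal, possibly empty, interval ending at $t$ in which it continuously runs such jobs. They were all released in $[u,t)$, so
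$$(1+\varepsilon)(t-u)\le t+\varepsilon a-u .$$
Hence $u\ge t-a$. Just before $u$, this schedule has at most $|Q|$ active jobs, and so does SRPT. Consequently, at most $|Q|$ jobs active under SRPT at $t$ have age greater than $a$.

Multiply this comparison by $(p-1)a^{p-2}$ and integrate over $a$. We obtain
$$\sum_{J_j\text{ active under SRPT at }t}(t-r_j)^{p-1}\le\varepsilon^{1-p}\Phi(t).$$
Integrating over $t$ gives $F(\mathcal{SRPT})\le p\,\varepsilon^{1-p}F(\mathcal{OPT})$. ∎

## B Proof of the Upper Bound in Theorem 4

Call a job *small* if its size is less than $\sqrt P$, and *large* otherwise. Keep one FCFS queue for each kind, and put $\eta=\frac12P^{-1/(2p-2)}$. When both queues are nonempty, serve the large queue at rate $\eta$ and the small queue at rate $1-\eta$. When only one is nonempty, serve it at rate 1.

Fix $t$. Let $v$ be the volume of the small jobs under $\mathcal{OPT}$. Let $N(a)$ be the number of large jobs active under $\mathcal{OPT}$ with age at least $a$. Lemma 1 and the definition of $\Phi$ give
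$$v^p=O(\sqrt P\,\Phi),\qquad v^{p-1}\le\Phi,\qquad N(a)\,a^{p-1}\le\Phi .$$

**Small jobs.** Let $B>0$ be the algorithm's volume of small jobs, and put $a=B/(2\eta)$. We claim that
$$B\le v+PN(a)+B/2 .$$
If the small queue was nonempty throughout $[t-a,t)$, at most $B/2$ work was done on large jobs released after $t-a$. Comparing total volumes by Fact 1 gives the claim. Otherwise, at most $B/2$ work went to large jobs since the small queue was last empty, and then $B\le v+B/2$.

Thus $B\le4v$ or $B\le4PN(a)$. In either case, $B^p=O(\sqrt P\,\Phi)$.

At most $B+1$ small jobs are active, and each finishes within time $2B$. Write $f_j^p=p\int_{r_j}^{c_j}(c_j-t)^{p-1}dt$. Times with $B<1$ contribute at most $2^p\le2^px_j^p$ per job. At all other times the integrands sum to $O(B^p)$. The small jobs therefore cost $O(\sqrt P)F(\mathcal{OPT})$.

**Large jobs.** Write $f_j^p=2^pp\int_{r_j}^{r_j+f_j/2}(t-r_j)^{p-1}dt$. Consider the large jobs whose integrals include $t$. For such a job, let $a_j$ be its age, and let $w_j$ be the volume of the large queue up to and including it. Then $a_j\le c_j-t\le w_j/\eta$. Later large jobs are untouched, so Fact 1 gives
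$$w_j\le v+PN(a_j).$$

At most $2v/\sqrt P+1$ of these jobs have $w_j\le2v$. Their integrands sum to at most
$$(2v/\sqrt P+1)(2v/\eta)^{p-1}=O(\sqrt P\,\Phi).$$

Each remaining job has $0<w_j\le2PN(a_j)$. For any $a$, at most $3\sqrt P\,N(a)$ of them have age at least $a$. Indeed, if $J_j$ is the youngest such job, their number is at most $w_j/\sqrt P+1\le3\sqrt P\,N(a_j)\le3\sqrt P\,N(a)$. Integrating against $(p-1)a^{p-2}$ shows that their integrands sum to at most $3\sqrt P\,\Phi$.

The large jobs thus also cost $O(\sqrt P)F(\mathcal{OPT})$. Taking $p$th roots completes the proof. ∎
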